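# A Short Proof of the Lignola–Morgan Theorem on Generalized Well-posedness for Optimization Problems with Variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lignola and Morgan proved that a solvable optimization problem constrained by a parametrically strongly well-posed family of variational inequalities is generalized well-posed, provided that the parameter space is sequentially compact and the objective is lower semicontinuous. We give short proofs of this theorem, without the solvability assumption, and of its concrete forms. The main simplification concerns finite dimensional, uniquely solvable inequalities whose operators are monotone, hemicontinuous and continuous in the parameter. There, one convexity inequality replaces an argument by contradiction with two cases. We also show that the companion theorem on strong well-posedness fails with the printed definition of approximating sequence, and we prove it with an upper limit in place of the lower limit.

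**Key words:** Variational inequality constraints, Approximating sequences, Parametric well-posedness, Generalized well-posedness, Monotone operators

## 1. Introduction

Throughout, $X$ is a nonempty topological space, $E$ is a real reflexive Banach space, and $K\subseteq E$ is nonempty, closed and convex. Both $E$ and its dual $E^*$ carry the norm topology. Given $A:X\times K\to E^*$, $x\in X$ and $\varepsilon\geqslant0$, put

$$T(x,\varepsilon)=\{u\in K:\ \langle A(x,u),u-v\rangle\leqslant\varepsilon\quad\forall v\in K\}.$$

Thus $T(x)=T(x,0)$ is the solution set of a variational inequality, denoted by $(VI)(x)$. For $f:X\times E\to\mathbb R$ we study the problem

$$\text{(OPVIC)}\qquad\text{minimize } f(x,u)\quad\text{subject to } x\in X,\ u\in T(x).$$

The main theorem of Lignola and Morgan [7, Theorem 3.4] states that OPVIC is generalized well-posed if it has a solution, $X$ is sequentially compact, $f$ is lower semicontinuous, and the family of inequalities is parametrically strongly well-posed. Its concrete forms [7, Corollaries 3.6–3.8] are obtained by verifying the last hypothesis for three classes of operators, and most of the work lies in that verification. We prove the theorem and all three verifications without using any result of [7].

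The hardest class is that of monotone operators in finite dimensions [7, Proposition 2.8]. The proof in [7] argues by contradiction. It first excludes unbounded approximating sequences by projecting them radially onto a unit sphere around the solution, and then treats bounded sequences by a second passage to the limit. The same rescaling recurs in later work on related problems; see Fang, Huang and Yao [5] and Dey, Gibali and Reich [4]. For subsequent developments concerning OPVIC we refer to Del Prete, Lignola and Morgan [3].

We replace the sphere by the map $d\mapsto d/(1+\|d\|)$. It makes every sequence bounded and still detects convergence to zero. The proof then needs one inequality and one passage to the limit, with no distinction of cases and no a priori bound.

The ingredients are classical. Moving along segments towards the solution comes from [7], and the linearization is due to Minty [9]. The map above is the usual homeomorphism of a normed space onto its open unit ball. The underlying principle, that connected sets cannot reach far away without meeting an intermediate sphere, is familiar from set convergence (Rockafellar and Wets [10, Chapter 4]). The estimate used for strongly monotone operators is of a type standard in sensitivity analysis (Dafermos [2]).

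Section 2 treats the variational inequalities. Section 3 proves the theorem on OPVIC and applies it to a penalty method. The compactness argument in that section is essentially the one in [7], which was already short, and we claim no new idea for it. We arrange it so that it also yields the existence of a solution. The companion result [7, Theorem 3.5] cannot be proved as printed: we give a counterexample and prove a corrected statement. As in [7], only inequalities with a unique solution are considered.

## 2. Parametric Well-posedness of the Constraints

An operator $B:K\to E^*$ is *monotone* if $\langle Bu-Bv,u-v\rangle\geqslant0$ for all $u,v\in K$. It is *strongly monotone with modulus* $\alpha>0$ if this quantity is at least $\alpha\|u-v\|^2$. It is *hemicontinuous* if its restriction to each segment in $K$ is weakly continuous.

DEFINITION 2.1 ([7]). The family $(VI)=\{(VI)(x):x\in X\}$ is *parametrically strongly well-posed* if:

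(i) each $T(x)$ consists of one point, denoted by $u_x$;

(ii) $u_n\to u_x$ whenever $x_n\to x$, $\varepsilon_n\to0$ and $u_n\in T(x_n,\varepsilon_n)$.

We include the proof of the half of Minty's lemma that we need.

LEMMA 2.2 (Minty [9]). *Let $B:K\to E^*$ be hemicontinuous, and let $z\in K$ satisfy $\langle By,z-y\rangle\leqslant0$ for all $y\in K$. Then $\langle Bz,z-v\rangle\leqslant0$ for all $v\in K$.*

*Proof.* Take $y=z+s(v-z)$ with $0<s\leqslant1$, divide by $s$, and let $s\to0$. □

The next proof is the main simplification.

PROPOSITION 2.3. *Let $E$ be finite dimensional. Suppose that each $A(x,\cdot)$ is monotone and hemicontinuous, each $A(\cdot,y)$ is continuous, and each $(VI)(x)$ has exactly one solution. Then $(VI)$ is parametrically strongly well-posed.*

*Proof.* Let $x_n\to x$, $\varepsilon_n\to0$, $u_n\in T(x_n,\varepsilon_n)$ and $u=u_x$. Put

$$z_n=u+\frac{u_n-u}{1+\|u_n-u\|}.$$

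The sequence $(z_n)$ is bounded, and $z_n$ lies on the segment $[u,u_n]\subseteq K$.

Fix $y\in K$. By monotonicity, $\langle A(x_n,y),u_n-y\rangle\leqslant\varepsilon_n$ and $\langle A(x,y),u-y\rangle\leqslant0$. An affine function on a segment is largest at an endpoint, so

$$\langle A(x_n,y),z_n-y\rangle\leqslant\max\{\langle A(x_n,y),u-y\rangle,\ \varepsilon_n\}\longrightarrow0.\tag{1}$$

Hence every cluster point $z$ of $(z_n)$, which belongs to $K$, satisfies $\langle A(x,y),z-y\rangle\leqslant0$ for all $y\in K$. By Lemma 2.2 and uniqueness, $z=u$. Therefore $z_n\to u$, and

$$\|u_n-u\|=\frac{\|z_n-u\|}{1-\|z_n-u\|}\longrightarrow0.\qquad\square$$

For the second class we use the classical existence theorem of Browder [1] and Hartman and Stampacchia [6] in the following form: *if $B:K\to E^*$ is strongly monotone and hemicontinuous, there is $u\in K$ with $\langle Bu,u-v\rangle\leqslant0$ for all $v\in K$.* This is the only external result on variational inequalities that we use, and it serves only to show that $T(x)\neq\emptyset$ in the next proposition. In contrast with [7, Proposition 2.9], the set $K$ may be unbounded, and no weak compactness argument is needed for convergence.

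PROPOSITION 2.4. *Suppose that each $A(x,\cdot)$ is hemicontinuous and strongly monotone, with a modulus $\alpha$ independent of $x$, and that each $A(\cdot,y)$ is continuous. Then $(VI)$ is parametrically strongly well-posed.*

*Proof.* Let $u\in T(x)$ and $w\in T(x',\varepsilon)$, and put $\delta=\|A(x',u)-A(x,u)\|$. Adding the inequalities $\langle A(x',w),w-u\rangle\leqslant\varepsilon$ and $\langle A(x,u),u-w\rangle\leqslant0$, we find

$$\alpha\|w-u\|^2\leqslant\langle A(x',w)-A(x',u),w-u\rangle\leqslant\varepsilon+\delta\|w-u\|.$$

Thus $\|w-u\|\leqslant\delta/\alpha+\sqrt{\varepsilon/\alpha}$. The choice $x'=x$, $\varepsilon=0$ gives uniqueness. The choice $x'=x_n$, $\varepsilon=\varepsilon_n$ gives Definition 2.1(ii). □

The third class is that of [7, Proposition 2.9 bis]. We repeat its short argument for completeness.

PROPOSITION 2.5. *Let $A$ be hemicontinuous and independent of $x$. Suppose that, for some $u_0\in K$,*

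$$c(\|v-u_0\|)\leqslant\langle Av,v-u_0\rangle\quad\forall v\in K,$$

*where $c$ is a nonnegative function such that $c(t_n)\to0$ implies $t_n\to0$. Then $(VI)$ is parametrically strongly well-posed.*

*Proof.* Since $c\geqslant0$, Lemma 2.2 shows that $u_0$ is a solution. If $u_n\in T(x_n,\varepsilon_n)$ and $\varepsilon_n\to0$, then $c(\|u_n-u_0\|)\leqslant\varepsilon_n$, so $u_n\to u_0$. Applied to constant sequences, this also gives uniqueness. □

## 3. Well-posedness of OPVIC

Let $m=\inf\{f(x,u):x\in X,\ u\in T(x)\}$. We keep the definitions of [7].

DEFINITION 3.1. A sequence $((x_n,u_n))$ is *approximating* for OPVIC if $u_n\in T(x_n,\varepsilon_n)$ for some $\varepsilon_n\to0$, and

$$\liminf_{n\to\infty}f(x_n,u_n)\leqslant m.\tag{2}$$

DEFINITION 3.2. OPVIC is *generalized well-posed* if each $(VI)(x)$ has exactly one solution, OPVIC has a solution, and every approximating sequence has a subsequence converging to a solution of OPVIC. It is *strongly well-posed* if it has exactly one solution and every approximating sequence converges to it.

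Part (a) below is [7, Theorem 3.4], with solvability moved from the hypotheses to the conclusion. Part (b) is the corrected form of [7, Theorem 3.5].

THEOREM 3.3. *Let $X$ be sequentially compact, let $f$ be lower semicontinuous, and let $(VI)$ be parametrically strongly well-posed.*

(a) *OPVIC has a solution and is generalized well-posed.*

(b) *If the solution is unique, it is the limit of every approximating sequence that satisfies*

$$\limsup_{n\to\infty}f(x_n,u_n)\leqslant m.\tag{3}$$

*Proof.* (a) Given an approximating sequence, pass to a subsequence along which $f(x_n,u_n)$ tends to its lower limit and $x_n$ tends to some $x$. Then $u_n\to u_x$, and

$$m\leqslant f(x,u_x)\leqslant\lim_{n\to\infty}f(x_n,u_n)\leqslant m.$$

So the subsequence converges to the solution $(x,u_x)$. Any minimizing sequence of feasible points is approximating, hence a solution exists.

(b) Under (3), every subsequence is approximating. By (a), none can stay outside a neighbourhood of the unique solution. □

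The subsequence must be chosen to realize the lower limit, because (2) is not inherited by arbitrary subsequences. This step is omitted in [7]. The omission is harmless for generalized well-posedness, but it affects the statement on strong well-posedness.

EXAMPLE 3.4. Take $X=[0,1]$, $E=\mathbb R$, $K=[-1,1]$, $A(x,u)=u$ and $f(x,u)=x$. Then $T(x)=\{0\}$, the family $(VI)$ is parametrically strongly well-posed by Proposition 2.4, and $(0,0)$ is the only solution of OPVIC. The sequence

$$(0,0),\ (1,0),\ (0,0),\ (1,0),\ \dots$$

is feasible and satisfies (2), but it does not converge.

Thus Theorem 3.5 of [7], and the assertions of strong well-posedness in Corollaries 3.6–3.8 of [7], are false under Definition 3.1. Theorem 3.3(b) shows that they hold once (2) is replaced by (3). For continuous $f$ no weaker condition would do, since any sequence converging to a solution satisfies (3).

Combining Theorem 3.3 with Section 2 gives the three concrete forms of the theorem.

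COROLLARY 3.5. *Let $X$ be sequentially compact and $f$ lower semicontinuous. Under the hypotheses of any one of Propositions 2.3, 2.4 and 2.5, OPVIC has a solution and is generalized well-posed. If the solution is unique, every approximating sequence satisfying (3) converges to it.*

Finally, we check that the correction leaves the application to penalty methods intact.

EXAMPLE 3.6. Assume the hypotheses of Theorem 3.3, and let $f\geqslant b$ on $X\times K$ for some $b\in\mathbb R$. The gap function

$$g(x,u)=\sup_{v\in K}\langle A(x,u),u-v\rangle$$

is nonnegative on $X\times K$ and vanishes at feasible points. As in the method of Marcotte and Zhu [8], considered in [7, Example 3.9], suppose that $(x_n,u_n)$ minimizes $f+\lambda_ng$ over $X\times K$, where $0<\lambda_n\to\infty$. Comparison with feasible points gives

$$f(x_n,u_n)+\lambda_ng(x_n,u_n)\leqslant m.$$

Hence $f(x_n,u_n)\leqslant m$ and $u_n\in T(x_n,(m-b)/\lambda_n)$. The sequence is therefore approximating and satisfies (3). It has a subsequence converging to a solution of OPVIC, and the whole sequence converges when that solution is unique.
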